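# Rapid Stabilization of Isotachic Hyperbolic PIDE-ODE Systems and Multilayer Timoshenko Beams Without Kernel Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the rapid stabilization theorem of Chen, Vazquez, Qiao and Krstic. The plant consists of $m+n$ linear hyperbolic partial integro-differential equations (PIDEs) on an interval, coupled with a controllable system of ODEs at one end. All $n$ states entering at the other end are actuated. For any prescribed rate, a static feedback with bounded integral gains makes the closed loop decay at that rate in $L^2$. The proof needs no block transformation, kernel equations or target system. An energy identity and Gronwall's inequality show that only finitely many modes decay too slowly. An initial value problem in the space variable shows that these modes are controllable, and pole placement moves them. The coefficients need only be bounded and measurable, with speeds bounded away from zero, and the speeds may coincide or cross. Rapid stabilization of $N$-layer Timoshenko beams with two actuators per layer follows, provided the material parameters are positive and Lipschitz and each anti-damping coefficient avoids one critical value.

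**Keywords:** isotachic hyperbolic PDEs, multilayer Timoshenko beams, rapid stabilization, pole placement.

## 1 Introduction

**Composite Beams.** A beam made of bonded layers can be destabilized by anti-damping or anti-stiffness at its tip. In Riemann variables it becomes a system of hyperbolic PIDEs coupled with ODEs. Repeated layers give *isotachic* states, that is, states with a common transport speed. Chen, Vazquez, Qiao and Krstic [1, Theorem 1] showed that such a PIDE-ODE system can be given any exponential decay rate by boundary feedback when its ODE part is controllable. They deduced the corresponding result for the beam [1, Theorem 3].

**Literature: Backstepping for Beams and Hyperbolic PDEs.** Chen et al. treated beams with one layer [2] and with two layers [3]. The general design in [1] builds on Hu et al. [4] and Auriol and Di Meglio [5] for coupled transport equations, and on Di Meglio et al. [6] and Deutscher et al. [7] for couplings with ODEs. More recently, Braun et al. [8] combined backstepping with a Fattorini-Hautus assumption to stabilize underactuated systems by dynamic feedback.

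Backstepping divides by differences of speeds, so the proof in [1] first removes the couplings inside each isotachic block. It then derives a coupled system of kernel PIDEs on a triangle, solves it row by row, inverts the transformation, and builds a Lyapunov functional for the target system. The most laborious step is the solvability of the kernel equations, whose solutions may be discontinuous. For that step, [1] refers to an adaptation of the successive approximations in [6].

**Literature: Spectral Methods and Smoothing.** Stabilization by moving finitely many eigenvalues is classical; see Triggiani [9], with the tests of Fattorini [10] and Hautus [11]. The work closest to ours is that of Dus, Ferrante and Prieur [12]. For transport equations with boundary and in-domain couplings, they prove that the unstable spectrum is finite and stabilize it by pole placement. We follow the same strategy.

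The spectral theory of hyperbolic systems on an interval was developed by Neves et al. [13] and Lichtner [14]. Kmit and Lyul'ko [15] proved that, under suitable boundary conditions, $L^2$ solutions become $C^1$ in finite time. They assume $C^1$ coefficients and couplings that vanish where two speeds meet. Kmit [16] proved eventual continuity for a class of integro-differential systems. Lemma 2 below is a smoothing result of this kind, proved directly.

**Contribution.** We reprove both stabilization theorems of [1] under their hypotheses. Three observations make the spectral strategy short for this plant.

- First, with zero input, $L^2$ data become bounded in finite time, which already implies compactness. The proof uses only that the two families of waves travel in opposite directions. Couplings within a family are absorbed by Gronwall's inequality, so isotachic states need no special treatment.
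- Second, the Hautus condition for the ODE passes to the whole plant by solving one initial value problem in $x$. No controllability theorem for PDEs is needed.
- Third, the closed loop is the direct sum of a fast part of the unforced system and a diagonal matrix. This gives well-posedness and decay together.

The only results quoted are the textbook facts in Section 3.1, none of which concerns hyperbolic systems. The argument also allows crossing speeds and discontinuous coefficients. Its gains are in general different from the backstepping gains.

Section 2 describes the beam and the general plant, and Section 3 states the main theorem. Section 4 proves three lemmas, from which Section 5 deduces the theorem. Section 6 returns to the beam, and Section 7 concludes.

## 2 Problem Statement

In the beam model of [1], layer $i\in\{1,\dots,N\}$ has displacement $v_i$ and rotation $\theta_i$. For $x\in(0,1)$,

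$$
\beta_i v_{i,tt}=\eta_i(v_{i,xx}+\theta_{i,x})+k_{no}^{i-1}s_{no}^{i-1}-k_{no}^is_{no}^i,\tag{1}
$$

$$
\zeta_i\theta_{i,tt}=\alpha_i\theta_{i,xx}-\eta_i(v_{i,x}+\theta_i)+h_2^{i-1}k_{ta}^{i-1}s_{ta}^{i-1}+h_1^ik_{ta}^is_{ta}^i.\tag{2}
$$

Here $s^i_{no}=v_i-v_{i+1}$ and $s^i_{ta}=-h_1^i\theta_i-h_2^i\theta_{i+1}$, and interface terms with superscript $0$ or $N$ are absent. The boundary conditions are

$$
\begin{aligned}
v_{i,x}(0,t)&=\theta_i(0,t)-\xi_{2i-1}v_{i,t}(0,t)-\xi_{2i}v_i(0,t), & v_{i,x}(1,t)&=U_{2i-1}(t),\\
\theta_{i,x}(0,t)&=0, & \theta_{i,x}(1,t)&=U_{2i}(t).
\end{aligned}\tag{3}
$$

**Assumption 1.** The parameters $\beta_i,\eta_i,\zeta_i,\alpha_i$ are positive Lipschitz functions on $[0,1]$, for instance constants. The interface coefficients are bounded and measurable. For every $i$, $\xi_{2i-1}\ne\sqrt{\beta_i(0)/\eta_i(0)}$.

With $u=(v_1,\theta_1,\dots,v_N,\theta_N)^T$ and $U^b=(U_1,\dots,U_{2N})^T$, the model reads

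$$
u_{tt}=S^2u_{xx}+Q_1u_x+Q_0u,\qquad u_x(0,t)=Ju(0,t)-\Xi u_t(0,t),\qquad u_x(1,t)=U^b(t).\tag{4}
$$

The matrix $S(x)$ is diagonal with entries $\sqrt{\eta_i/\beta_i}$ and $\sqrt{\alpha_i/\zeta_i}$. The matrices $Q_0(x),Q_1(x)$ are bounded, $J$ is constant, and $\Xi=\operatorname{diag}(\xi_1,0,\dots,\xi_{2N-1},0)$.

Up to scaling and ordering, the Riemann variables of [1] are

$$
Z=u_t-Su_x,\qquad Y=u_t+Su_x,\qquad X=u(0,t).\tag{5}
$$

They are inverted by $u_t=\frac12(Y+Z)$, $u_x=\frac12S^{-1}(Y-Z)$ and $u=X+\int_0^xu_x\,dy$. Differentiating (5) gives

$$
Z_t=-SZ_x+q,\qquad Y_t=SY_x+q,\qquad q=(Q_1-SS')u_x+Q_0u.\tag{6}
$$

The boundary condition at $x=0$ says that $Y(0,t)=(I-S(0)\Xi)u_t(0,t)+S(0)JX$. Assumption 1 lets us define $B=(I-S(0)\Xi)^{-1}$ and $A=-BS(0)J$. The condition then becomes $u_t(0,t)=AX+BY(0,t)$. Since $Z=2u_t-Y$, this is equivalent to $Z(0,t)=(2B-I)Y(0,t)+2AX$.

The beam, with the new input $U=u_t(1,t)+S(1)U^b$, is therefore a special case of the following plant. Its states are $Z(x,t)\in\mathbb R^m$, $Y(x,t)\in\mathbb R^n$ and $X(t)\in\mathbb R^\nu$, and

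$$
Z_t=-\Sigma^+(x)Z_x+f^+,\qquad Y_t=\Sigma^-(x)Y_x+f^-,\qquad \dot X=AX+BY(0,t),\tag{7}
$$

$$
Y(1,t)=U(t),\qquad Z(0,t)=CY(0,t)+DX(t).\tag{8}
$$

Here $\Sigma^+=\operatorname{diag}(\epsilon_1^+,\dots,\epsilon_m^+)$, $\Sigma^-=\operatorname{diag}(\epsilon_1^-,\dots,\epsilon_n^-)$, and

$$
f^\pm=\Lambda^{\pm+}(x)Z+\Lambda^{\pm-}(x)Y+\Pi^\pm(x)X+\int_0^x\big[F^{\pm+}(x,y)Z(y,t)+F^{\pm-}(x,y)Y(y,t)\big]dy.\tag{9}
$$

**Assumption 2.** All coefficients in (7)–(9) are real, measurable and bounded. There is $a>0$ such that every speed satisfies $\epsilon_i^\pm(x)\ge1/a$ on $[0,1]$.

**Assumption 3.** The ODE in (7) is controllable from $Y(0,t)$, that is, $\operatorname{rank}[B,AB,\dots,A^{\nu-1}B]=\nu$.

The general plant of [1] is the case in which the kernels $F$ depend only on $y$, the speeds are ordered, and any two speeds of $Y$ are either identical or nowhere equal. That paper lists no regularity hypotheses, but its argument differentiates the speeds and uses the bounds in Assumption 2.

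## 3 Controller Design

### 3.1 Operator form and standard facts

Write $W=(Z,Y)$, $f=(f^+,f^-)$ and $\Sigma=\operatorname{diag}(-\Sigma^+,\Sigma^-)$. The state $w=(W,X)$ lies in $\mathcal H=L^2(0,1;\mathbb R^{m+n})\times\mathbb R^\nu$, with $\|w\|^2=\|W\|_{L^2}^2+|X|^2$. On

$$
\mathcal D=\{w\in\mathcal H:\ W\in H^1(0,1),\ Z(0)=CY(0)+DX\}
$$

define

$$
Gw=\big(\Sigma W'+f,\ AX+BY(0)\big),\qquad \Gamma w=Y(1).
$$

The plant is $\dot w=Gw$, $\Gamma w=U$. The space $\mathcal D$ carries no condition at $x=1$. The map $\Gamma:\mathcal D\to\mathbb R^n$ is onto, as one sees by taking $Z=0$, $X=0$ and $Y(x)=xU$.

For a bounded linear map $\mathcal K:\mathcal H\to\mathbb R^n$, let $G_{\mathcal K}$ be the restriction of $G$ to $\{w\in\mathcal D:\Gamma w=\mathcal Kw\}$. In particular, $G_0$ describes the plant with $U=0$. The closed loop $U=\mathcal Kw$ is *well posed* if $G_{\mathcal K}$ generates a $C_0$-semigroup on $\mathcal H$. Its solutions are then the orbits of that semigroup.

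We use the following facts. Spectra always refer to the complexified spaces.

**(F1)** If an operator $\mathcal G$ on a Hilbert space satisfies $\langle\mathcal Gw,w\rangle\le\omega\|w\|^2$ on its domain, and $\lambda-\mathcal G$ is onto for some $\lambda>\omega$, then $\mathcal G$ generates a $C_0$-semigroup. So does its sum with any bounded operator [17, II.3.20 and III.1.3].

**(F2)** The spectrum of a compact operator is countable and can accumulate only at $0$. The spectral projection associated with finitely many nonzero spectral points has finite rank [18, Section III.6].

**(F3)** If $\mathcal G$ generates $T(t)$ and $\lambda\in\operatorname{spec}\mathcal G$, then $\mathrm e^{\lambda t}\in\operatorname{spec}T(t)$ [17, IV.3.6].

**(F4)** A real matrix pair $(A,B)$ is controllable if and only if $[\lambda I-A,\ B]$ is onto for all $\lambda\in\mathbb C$ [11]. In that case a real $K$ can be chosen to give $A+BK$ any prescribed real eigenvalues [19].

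### 3.2 Boundary control law and main result

The feedback has the form

$$
U(t)=\mathcal Kw(t)=\int_0^1K(y)Y(y,t)\,dy+\int_0^1L(y)Z(y,t)\,dy+\Phi X(t).\tag{10}
$$

**Theorem 1.** *Let Assumptions 2 and 3 hold, and let $C_2>0$. There are bounded real gains $K,L$, a real matrix $\Phi$ and a constant $C_1>0$ such that the closed loop (7)–(10) is well posed and*

$$
\|Z(\cdot,t)\|_{L^2}^2+\|Y(\cdot,t)\|_{L^2}^2+|X(t)|^2\le C_1\mathrm e^{-C_2t}\big(\|Z_0\|_{L^2}^2+\|Y_0\|_{L^2}^2+|X_0|^2\big)\tag{11}
$$

*for all $t\ge0$ and all $(Z_0,Y_0,X_0)\in\mathcal H$. If the speeds are continuous, so are $K$ and $L$.*

In [1] the control law is written with an invertible block transformation $\mathcal A(x)$. The choice

$$
K(1,y)=\mathcal A(1)K(y)\mathcal A(y)^{-1},\qquad L(1,y)=\mathcal A(1)L(y),\qquad\Phi(1)=\mathcal A(1)\Phi
$$

turns that law into (10). Hence Theorem 1 supplies the gains whose existence is asserted in [1, Theorem 1].

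## 4 Controller Analysis

Set $\tau=2a$, an upper bound for the time a wave needs to cross the interval and return. In this section, $\lesssim$ denotes an inequality up to a constant factor that depends only on the plant.

### 4.1 The unforced system

**Lemma 1.** *Under Assumption 2, $G_0$ generates a $C_0$-semigroup $T(t)$. For $w_0\in\operatorname{dom}G_0$, the solution $w(t)=T(t)w_0$ satisfies*

$$
\max_{0\le t\le\tau}\|w(t)\|^2+\int_0^\tau|Z(1,t)|^2dt\lesssim\|w_0\|^2.\tag{12}
$$

*Proof.* Let $\rho=2\|C\|^2+1$. Use the equivalent inner product $\langle\cdot,\cdot\rangle_V$ whose squared norm is

$$
V(w)=\int_0^1\big[Z^T(\Sigma^+)^{-1}Z+\rho\,Y^T(\Sigma^-)^{-1}Y\big]dx+|X|^2.
$$

Suppose first that $f$ is absent. For $w\in\operatorname{dom}G_0$,

$$
\begin{aligned}
2\langle G_0w,w\rangle_V&=|Z(0)|^2-|Z(1)|^2-\rho|Y(0)|^2+2X^T(AX+BY(0))\\
&\le-|Z(1)|^2+\big(2\|D\|^2+2\|A\|+\|B\|^2\big)|X|^2.
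\end{aligned}
$$

Also, $\lambda-G_0$ is onto for $\lambda>\|A\|$: solve a linear ODE for $Y$ starting from $x=1$, then a linear system for $X$, then a linear ODE for $Z$ starting from $x=0$.

Restoring $f$ adds a bounded operator, so (F1) gives the semigroup. The inequality above then yields $\dot V+|Z(1,t)|^2\lesssim V$ along solutions, which implies (12). ∎

### 4.2 Compactness after one round trip

**Lemma 2.** *Under Assumption 2, the operator $T(\tau)$ is compact.*

*Proof.* Let $w_0\in\operatorname{dom}G_0$. Then $W\in C([0,\tau];H^1)\cap C^1([0,\tau];L^2)$, so $W$ is continuous and of class $H^1$ on $[0,1]\times[0,\tau]$. By (9) and (12), on this rectangle

$$
|f(x,t)|\lesssim|Y(x,t)|+|Z(x,t)|+\|w_0\|.\tag{13}
$$

*Step 1: a pointwise bound for $Y$.* Let $a(1-x)\le t\le\tau$. The characteristic of $Y_i$ that ends at $(x,t)$ is the graph of

$$
g(y)=t-\int_x^y\frac{dr}{\epsilon_i^-(r)},\qquad x\le y\le1.
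$$

This function is Lipschitz and strictly decreasing, and $a(1-y)\le g(y)\le\tau$. Since $Y(1,\cdot)=0$,

$$
Y_i(x,t)=\int_x^1\frac{f_i^-(y,g(y))}{\epsilon_i^-(y)}\,dy.\tag{14}
$$

Indeed, the chain rule for $H^1$ functions gives (14) along almost every characteristic, and both sides are continuous in $(x,t)$.

We next bound $Z$ on this curve. The energy density $\mathcal E=Z^T(\Sigma^+)^{-1}Z$ satisfies

$$
\mathcal E_t+(|Z|^2)_x=2Z^T(\Sigma^+)^{-1}f^+.
$$

Integrate over the curved triangle $\Delta=\{(y,s):x<y<1,\ g(y)<s<t\}$, the first term in time and the second in space. This gives

$$
\begin{aligned}
&\int_x^1\mathcal E(y,g(y))\,dy+\int_{g(1)}^t|Z(g^{-1}(s),s)|^2ds\\
&\qquad=\int_x^1\mathcal E(y,t)\,dy+\int_{g(1)}^t|Z(1,s)|^2ds-2\iint_\Delta Z^T(\Sigma^+)^{-1}f^+\,dy\,ds.
\end{aligned}
$$

Both terms on the left are nonnegative, and the right side is $\lesssim\|w_0\|^2$ by (12) and (13). By the Cauchy-Schwarz inequality,

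$$
\int_x^1|Z(y,g(y))|\,dy\lesssim\|w_0\|.\tag{15}
$$

Put $M^-(x)=\max\{|Y(x,t)|:a(1-x)\le t\le\tau\}$. Then (13)–(15) give

$$
M^-(x)\lesssim\|w_0\|+\int_x^1M^-(y)\,dy.
$$

Gronwall's inequality yields $M^-\lesssim\|w_0\|$. In particular, $|Y|\lesssim\|w_0\|$ on $[0,1]\times[a,\tau]$.

*Step 2: a pointwise bound for $Z$.* Let $a(1+x)\le t\le\tau$. The characteristic of $Z_j$ that ends at $(x,t)$ is the graph of $\tilde g(y)=t-\int_y^xdr/\epsilon_j^+(r)$ for $0\le y\le x$. It satisfies $a(1+y)\le\tilde g(y)\le\tau$. As in (14),

$$
Z_j(x,t)=Z_j(0,\tilde g(0))+\int_0^x\frac{f_j^+(y,\tilde g(y))}{\epsilon_j^+(y)}\,dy.
$$

All times occurring here lie in $[a,\tau]$. Step 1 and (12) therefore bound both $Y$ and the boundary value $Z(0,\cdot)=CY(0,\cdot)+DX$. With $M^+(x)=\max\{|Z(x,t)|:a(1+x)\le t\le\tau\}$, we obtain

$$
M^+(x)\lesssim\|w_0\|+\int_0^xM^+(y)\,dy.
$$

Gronwall's inequality yields $M^+\lesssim\|w_0\|$.

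*Step 3: compactness.* We have shown that $\max_x|W(x,\tau)|\lesssim\|w_0\|$. By density, $w_0\mapsto W(\cdot,\tau)$ is bounded from $\mathcal H$ to $C([0,1];\mathbb R^{m+n})$. If $w_0^k\to0$ weakly in $\mathcal H$, it follows that $W^k(\cdot,\tau)\to0$ pointwise and boundedly. Also $X^k(\tau)\to0$. Dominated convergence gives $\|T(\tau)w_0^k\|\to0$, so $T(\tau)$ is compact. ∎

### 4.3 The rank condition

**Lemma 3.** *Under Assumptions 2 and 3, the complexified operator $\lambda-G:\mathcal D\to\mathcal H$ is onto for every $\lambda\in\mathbb C$.*

*Proof.* Let $(\psi,\chi)\in\mathcal H$. By (F4), there are $X$ and $y_0$ with $(\lambda I-A)X-By_0=\chi$. With this $X$ in (9), consider the initial value problem

$$
W'=\Sigma^{-1}(\lambda W-f-\psi),\qquad Y(0)=y_0,\qquad Z(0)=Cy_0+DX.
$$

Integration from $0$ and Fubini's theorem turn it into a Volterra equation

$$
W(x)=b(x)+\int_0^xk(x,y)W(y)\,dy
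$$

with $b$ and $k$ bounded. The $j$th term of its Neumann series is at most $\|b\|_\infty\|k\|_\infty^j/j!$, so a bounded solution exists. This solution is a primitive of an $L^2$ function and hence lies in $H^1$. Thus $w=(W,X)\in\mathcal D$ and $(\lambda-G)w=(\psi,\chi)$. ∎

## 5 Stability of the Closed Loop

We now prove Theorem 1. Set $c=C_2/2$.

### 5.1 The slow modes are controllable

By Lemma 2 and (F2), $T(\tau)$ has finitely many spectral points of modulus at least $\mathrm e^{-c\tau}$. Their spectral projection $P$ has finite rank. It is real because this set of points is symmetric under conjugation, and it commutes with every $T(t)$ because $T(\tau)$ does.

Put $\mathcal H_{\rm slow}=\operatorname{ran}P$ and $\mathcal H_{\rm fast}=\ker P$. On $\mathcal H_{\rm fast}$, the spectral radius of $T(\tau)$ is less than $\mathrm e^{-c\tau}$. Hence, for some $M$,

$$
\|T(t)w\|\le M\mathrm e^{-ct}\|w\|,\qquad w\in\mathcal H_{\rm fast},\quad t\ge0.\tag{16}
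$$

If $P=0$, zero gains prove the theorem. Assume therefore that $d=\dim\mathcal H_{\rm slow}\ge1$.

Since $P$ commutes with the semigroup, it preserves $\operatorname{dom}G_0$ and commutes with $G_0$ there. The subspace $P(\operatorname{dom}G_0)$ is dense in the finite-dimensional space $\mathcal H_{\rm slow}$, so it equals that space. Thus $G_0$ restricts to a linear map $\hat A$ of $\mathcal H_{\rm slow}$.

The linear map $PG-\hat AP$ on $\mathcal D$ vanishes on $\operatorname{dom}G_0=\ker\Gamma$, so it factors through $\Gamma$. In other words, there is a linear map $\hat B:\mathbb R^n\to\mathcal H_{\rm slow}$ with

$$
PGw=\hat APw+\hat B\,\Gamma w,\qquad w\in\mathcal D.\tag{17}
$$

Let $\lambda\in\mathbb C$ and let $p$ lie in the complexification of $\mathcal H_{\rm slow}$. Lemma 3 gives $w$ with $(\lambda-G)w=p$. Applying $P$ and using (17), we get

$$
p=(\lambda-\hat A)Pw-\hat B\,\Gamma w.
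$$

By (F4), the pair $(\hat A,\hat B)$ is controllable.

### 5.2 The feedback and a semi-explicit solution

By (F2) and (F3), $G_0$ has only countably many real spectral points. Choose distinct real numbers $\lambda_1,\dots,\lambda_d<-c$ outside $\operatorname{spec}G_0$. None of them is an eigenvalue of $\hat A$, which is a restriction of $G_0$. By (F4), there are a linear map $\hat K:\mathcal H_{\rm slow}\to\mathbb R^n$ and a basis $e_1,\dots,e_d$ of $\mathcal H_{\rm slow}$ such that $(\hat A+\hat B\hat K)e_j=\lambda_je_j$. Define the feedback by

$$
\mathcal K=\hat KP.\tag{18}
$$

We lift each $e_j$ to a closed-loop eigenvector, as in finite-dimensional eigenstructure assignment [20]. Take $b_j\in\mathcal D$ with $\Gamma b_j=\hat Ke_j$, and set

$$
\varphi_j=b_j-(\lambda_j-G_0)^{-1}(\lambda_j-G)b_j.
$$

Then $G\varphi_j=\lambda_j\varphi_j$ and $\Gamma\varphi_j=\hat Ke_j$. By (17),

$$
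(\lambda_j-\hat A)P\varphi_j=\hat B\hat Ke_j=(\lambda_j-\hat A)e_j,
$$

so $P\varphi_j=e_j$. Hence $\Gamma\varphi_j=\mathcal K\varphi_j$, which means that $\varphi_j\in\operatorname{dom}G_{\mathcal K}$. Moreover, $P$ maps $E=\operatorname{span}\{\varphi_1,\dots,\varphi_d\}$ isomorphically onto $\mathcal H_{\rm slow}$. Therefore $\mathcal H=\mathcal H_{\rm fast}\oplus E$, with bounded projections.

Because $E\subset\operatorname{dom}G_{\mathcal K}$ and $\mathcal K$ vanishes on $\mathcal H_{\rm fast}$,

$$
\operatorname{dom}G_{\mathcal K}=(\operatorname{dom}G_0\cap\mathcal H_{\rm fast})\oplus E,\qquad G_{\mathcal K}=G_0|_{\mathcal H_{\rm fast}}\oplus\operatorname{diag}(\lambda_1,\dots,\lambda_d).
$$

Each summand generates a $C_0$-semigroup, so the closed loop is well posed. The solution starting from $w_0=w_{\rm fast}+\sum_j\gamma_j\varphi_j$, with $w_{\rm fast}\in\mathcal H_{\rm fast}$, is

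$$
w(t)=T(t)w_{\rm fast}+\sum_{j=1}^d\gamma_j\mathrm e^{\lambda_jt}\varphi_j.
$$

By (16) and $\lambda_j<-c$, its norm is at most a constant times $\mathrm e^{-ct}\|w_0\|$. Squaring gives (11).

### 5.3 Boundedness of the gains

By the Riesz representation theorem, (18) has the form (10) with $R=[L\ \ K]\in L^2(0,1)$. Let $W$ be smooth and compactly supported in $(0,1)$, and put $w=(W,0)\in\operatorname{dom}G_0$. By (17),

$$
\int_0^1R\,(\Sigma W'+f)\,dy=\mathcal KGw=\hat K\hat APw.
$$

Thus $\big|\int_0^1R\Sigma W'\,dy\big|$ is at most a constant times $\|W\|_{L^2}$. This says that $R\Sigma\in H^1(0,1)$, so $R\Sigma$ is continuous on $[0,1]$. Hence $R$ is bounded, and it is continuous if $\Sigma$ is. Theorem 1 is proved. ∎

## 6 Rapid Stabilization of the $N$-layer Timoshenko Beam

Inverting the change of input $U=u_t(1,t)+S(1)U^b$ turns (10) into the beam controller

$$
U^b(t)=S(1)^{-1}\Big[\int_0^1K\,(u_t+Su_x)\,dy+\int_0^1L\,(u_t-Su_x)\,dy+\Phi u(0,t)-u_t(1,t)\Big].\tag{19}
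$$

The next result recovers [1, Theorem 3].

**Theorem 2.** *Let Assumption 1 hold, and let $C_2>0$. There are continuous gains $K,L$, a matrix $\Phi$ and a constant $C_1>0$ such that the beam (1)–(3) with the control law (19) is well posed in $H^1\times L^2$, and every solution satisfies*

$$
\|u(\cdot,t)\|_{H^1}^2+\|u_t(\cdot,t)\|_{L^2}^2\le C_1\mathrm e^{-C_2t}\big(\|u(\cdot,0)\|_{H^1}^2+\|u_t(\cdot,0)\|_{L^2}^2\big),\qquad t\ge0.
$$

*Proof.* The plant obtained in Section 2 has $m=n=\nu=2N$, $\Sigma^\pm=S$, $f^\pm=q$, $C=2B-I$ and $D=2A$. It satisfies Assumption 2, and it satisfies Assumption 3 because $B$ is invertible. Take the gains given by Theorem 1.

The map (5) is an isomorphism from $H^1\times L^2$ onto $\mathcal H$. Since $S$ and $S^{-1}$ are Lipschitz, $W\in H^1$ exactly when $(u,u_t)\in H^2\times H^1$. The beam condition at $x=0$ is equivalent to $Z(0)=CY(0)+DX$, and (19) is equivalent to $\Gamma w=\mathcal Kw$. By (6) and the identity $u_t(0,t)=AX+BY(0,t)$, the isomorphism therefore carries the closed-loop beam operator, with its domain, onto $G_{\mathcal K}$. Well-posedness and the estimate follow from Theorem 1. ∎

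## 7 Concluding Remarks

Under Assumptions 2 and 3, rapid stabilization of (7)–(9) rests on two properties. The unforced solution operator is compact after one round trip, and the stationary equations can be solved from $x=0$ because the control leaves the value at $x=1$ free. Neither property compares speeds within a family, which is why isotachic blocks play no role.

Backstepping gives information beyond the stabilization theorems, namely an explicit target system in which part of the state vanishes in finite time. The argument here does not give that, and it does not address the kernel equations of [1, Theorem 2]. It also gives no bound on $C_1$ or on the number of slow modes in terms of $C_2$. Such bounds would be needed to compare the cost of the two controllers.
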